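# A short proof of the movement regret bound for lazy modular Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a black-box system is a chain of modules, changing an early variable forces every later stage to be recomputed. Lin, Miano and Dyer designed Lazy Modular Bayesian Optimization (LaMBO) for this setting and bounded its regret plus switching cost by $O(T^{2/3}(\log T)^2+\gamma_T\sqrt T)$. We give a short proof of their bound. It uses only two properties of the algorithm's recursive loss estimator, its mean and its range, and replaces the slowly moving bandit analysis by a one-step inequality. The proof also accounts for the dependence of the losses on past arms, which the original argument overlooks, and saves a factor $\log T$ in the first term.

## 1 Introduction

Bayesian optimization (BO) minimizes an unknown function by fitting a Gaussian process (GP) to past queries and using the fit to choose the next one. In a processing pipeline, the price of a query depends on its predecessor, since unchanged early stages can be reused. Lin, Miano and Dyer [2021], cited below as [LMD], proposed LaMBO to exploit this. Their main theorem bounds the sum of its regret and its switching costs.

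The only earlier proof we know is the original one, which adapts the analysis of the slowly moving bandit (SMB) algorithm. It involves an induction over rounds showing that lazy sampling preserves marginals, a second-moment calculation, a second-order exponential-weights inequality with a restriction on the step size, and a comparison of the costs with a tree metric. It also uses an identity that holds for losses fixed in advance but fails for LaMBO (Remark 1).

None of these steps is needed. LaMBO's weights move slowly, and with a fixed probability in each round it redraws its arm from them. Hence the played arm follows the weights on any fixed function. Moreover, the score of the played arm can rise only by about the information gained from the query. An underestimated arm therefore stays underestimated while it is played, and the usual GP-UCB bound pays for the error. Each observation becomes a linear inequality that we sum over time.

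**Summary of Contributions.** (*i*) We prove the movement regret bound of [LMD] for their algorithm and parameters, with any number of modules. The only concentration results quoted are the standard GP confidence bound and Hoeffding's lemma. (*ii*) The proof closes the gap just mentioned. (*iii*) It improves $(\log T)^2$ to $\log T$. Section 4 states the results and Supp. A proves them.

## 2 Background and Related Work

### 2.1 Bayesian Optimization

A query $x^t\in\mathcal X$ returns $y_t=f(x^t)+\epsilon_t$, where $\epsilon_t$ is $\sigma$-sub-Gaussian given the past and $x^t$. Fix a kernel $k_0$ and a regularizer $\rho>0$; [LMD] take $\rho=\sigma$. With $\mathbf K_t=[k_0(x^a,x^b)]_{a,b\le t}$ and $\mathbf k_t(x)=[k_0(x,x^a)]_{a\le t}$, the posterior is
$$
\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\rho I)^{-1}y_{1:t},\qquad
\sigma_t^2(x)=k_0(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\rho I)^{-1}\mathbf k_t(x).
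$$
For minimization, the UCB acquisition function is $\alpha_t=\mu_{t-1}-\beta_t\sigma_{t-1}$.

### 2.2 Slowly Moving Bandit Algorithm

SMB [Koren et al., 2017a,b] places a finite set $\mathcal K$ of arms at the leaves of a tree. Leaves have level $0$ and the root has level $H$. Let $A_h(i)$ be the set of leaves below the level-$h$ ancestor of $i$. For the current distribution $p_t$ on $\mathcal K$ and $v:\mathcal K\to\mathbb R$, write
$$
(P_{t,h}v)(i)=\sum_{j}p_t\big(j\mid A_h(i)\big)\,v(j).
$$
These are conditional expectations on nested partitions. Thus $P_{t,0}v=v$, $P_{t,H}v=p_t\cdot v$, and $P_{t,k}P_{t,h}=P_{t,h\vee k}$, where $h\vee k=\max(h,k)$.

Given losses $\ell_t:\mathcal K\to[0,1]$, SMB draws fresh independent uniform signs $\xi_{t,0},\dots,\xi_{t,H-1}$. Let $h_t$ be the index of the first negative sign, or $H$ if there is none. The update is
$$
\bar\ell_{t,0}=\ell_t,\qquad
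\bar\ell_{t,h}=-\frac1\eta\ln P_{t,h}\,e^{-\eta(1+\xi_{t,h-1})\bar\ell_{t,h-1}},
$$
$$
\tilde\ell_t=\ell_t+\sum_{h=0}^{H-1}\xi_{t,h}\bar\ell_{t,h},\qquad
p_{t+1}(i)\propto p_t(i)\,e^{-\eta\tilde\ell_t(i)}. \tag{1}
$$

### 2.3 Related work

The closest work is [LMD], from which we keep the algorithm and the general plan of combining optimism, discretization and exponential weights. The mean and range of $\tilde\ell_t$ are computed as in [LMD] and Koren et al. [2017a,b]; the latter assume an oblivious adversary. Lemma 1 is the textbook potential argument [Cesa-Bianchi and Lugosi, 2006]. Lemma 2 is an instance of the principle that a slowly changing, mixing chain stays near equilibrium, used for online decision processes by Even-Dar et al. [2009]. Summing posterior variances through the information gain is due to Srinivas et al. [2010].

Other algorithms use related ideas. Sessa et al. [2019] run exponential weights on GP confidence bounds, and Ramesh et al. [2022] run mirror descent on such bounds in an episodic problem with movement costs. Calandriello et al. [2022] obtain regret $\tilde O(\gamma_T\sqrt T)$ with only $\tilde O(\gamma_T)$ switches by repeating queries. This is a better rate, but none of these results applies to LaMBO.

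## 3 Lazy Modular Bayesian Optimization (LaMBO)

### 3.1 Problem Setup

The domain is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, where $N\ge2$ and $\mathcal X_m$ is a compact box of dimension $D_m$. Module $m<N$ costs $c_m\ge0$ to rerun. With $f^*=\min f$, the movement cost and movement regret are
$$
\Gamma^t=\sum_{m=1}^{N-1}c_m\mathbf 1\{x^t_{1:m}\ne x^{t-1}_{1:m}\},\qquad
R^+=\sum_{t=1}^T\big(f(x^t)-f^*+\lambda\Gamma^t\big).
$$
Put $C=\sum_{m<N}c_m$ and $D=\sum_{m<N}D_m$. Both $\lambda$ and $C$ are positive.

### 3.2 Algorithm

**Step 1) The tree.** Each $\mathcal X_m$ with $m<N$ is partitioned into cells of diameter at most $r_m$. An arm $i=(\mathcal Z_1,\dots,\mathcal Z_{N-1})$ picks one cell per module, and its region is $\mathcal X(i)=\mathcal Z_1\times\dots\times\mathcal Z_{N-1}\times\mathcal X_N$.

Given integer depths $d_m\ge0$ with $d_{N-1}\ge1$, the modular structure embedding tree branches on module $m$ at level $d_m+\dots+d_{N-1}$. Its height is $H=\sum_m d_m$. Set
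$$
B=2^H,\qquad \kappa=2^{d_1+\dots+d_{N-2}}.
$$
We use only the following consequence of the construction:
$$
A_h(i)=\{i\}\ \text{ for }h<d_{N-1},\qquad \Pr(h_t\ge d_{N-1})=\kappa/B. \tag{2}
$$

**Step 2) The rounds.** Start with $p_1$ uniform, $h_0=H$, $i_0\sim p_1$ and any $x^0\in\mathcal X(i_0)$. For an arm $i$, let $m$ be the first module in which $i$ differs from $i_{t-1}$, with $m=N$ if $i=i_{t-1}$. Its lazy search set and its score are
$$
U_t(i)=\{x\in\mathcal X(i):x_{1:m-1}=x^{t-1}_{1:m-1}\},\qquad
\ell_t(i)=\Big[\min_{x\in U_t(i)}\alpha_t(x)\Big]_0^1,
$$
where $[\cdot]_0^1$ is truncation to $[0,1]$. Round $t$ proceeds as follows.

1. Draw $i_t\sim p_t(\cdot\mid A_{h_{t-1}}(i_{t-1}))$.
2. Query a minimizer $x^t$ of $\alpha_t$ on $U_t(i_t)$, observe $y_t$, and update the posterior.
3. Draw the signs and obtain $h_t$ and $p_{t+1}$ from (1).

As in [LMD], every arm is scored in every round and the minima are taken to be attained. Their analysis also takes the scores to lie in $[0,1]$ (see the proof of their Lemma 6). A raw confidence bound can leave this interval, so we make the convention explicit by truncating. Scores already in range are unchanged, and we make no claim about feeding out-of-range scores into (1).

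## 4 Algorithmic Analysis

We treat accuracy first and cost second, and combine them in Theorem 1.

**Definition 1. Maximum Information Gain.** $\gamma_t=\max_{x^1,\dots,x^t\in\mathcal X}\frac12\ln\det(I+\mathbf K_t/\rho)$, with $\gamma_0=0$.

**Assumption 1.** *We have $f\ge0$ and $\|f\|_{\mathcal H_{k_0}}\le1$, and $f$ has Lipschitz constant $L$. As usual for GP-UCB, the kernel is continuous and $k_0(x,x)\le1$.*

In particular $0\le f\le1$. Throughout, $\beta_t$ is a deterministic nondecreasing sequence with
$$
\beta_t\ge1+\sigma\sqrt{2(\gamma_{t-1}+\ln T)/\rho}. \tag{3}
$$
Sums over $t$ run from $1$ to $T$ unless stated otherwise, and $\delta=2\eta(H+1)$.

### 4.1 Optimization Accuracy

Let $g(i)=\inf_{x\in\mathcal X(i)}f(x)$ be the true value of arm $i$. Let $u_t=(g-\ell_t)_+$ be the amount by which the scores underestimate it. The first lemma controls the average score under the weights.

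**Lemma 1. Regret of the Weights.** *For every arm $i$,*
$$
\mathbb E\sum_t\big(p_t\cdot\ell_t-\ell_t(i)\big)\le\frac{\ln|\mathcal K|}{\eta}+\eta BT .
$$

**Remark 1.** To pass from the weights to the played arm, [LMD, Lemma 7] asserts $\mathbb E[\tilde\ell_t(i_t)]=\mathbb E[p_t\cdot\tilde\ell_t]$. By unbiasedness this means $\mathbb E[\ell_t(i_t)]=\mathbb E[p_t\cdot\ell_t]$, which can fail because $\ell_t$ depends on $i_{t-1}$.

For example, take two arms whose regions are single points, the identity kernel, $f=0$ and Gaussian noise. Then $\ell_1=0$, so $p_2$ is uniform. The score $\ell_2$ is zero at the unplayed arm and equals some $Z$ with $\mathbb EZ>0$ at $i_1$. Since $i_2=i_1$ with probability $1-\frac1{2B}$, independently of $Z$,
$$
\mathbb E[\ell_2(i_2)]=\Big(1-\frac1{2B}\Big)\mathbb EZ>\frac12\,\mathbb EZ=\mathbb E[p_2\cdot\ell_2].
$$

The next two lemmas make the passage through the fixed function $g$ instead.

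**Lemma 2. The Played Arm Follows the Weights.**
$$
\mathbb E\sum_t\big(g(i_t)-p_t\cdot g\big)\le B(1+\delta T).
$$

**Lemma 3. Underestimated Arms Are Played.**
$$
\mathbb E\sum_tp_t\cdot u_t\le\kappa\,\mathbb E\sum_tu_t(i_t)+2B\big(1+\delta T+(1+\sigma)\gamma_T\big).
$$

### 4.2 Analysis of Cost Efficiency

Costs arise only when the arm changes, so it is enough to count those rounds.

**Lemma 4. Cumulative Switching Cost.** $\ \mathbb E\sum_t\Gamma^t\le C(1+\kappa T/B)$.

The four lemmas give the main result.

**Theorem 1. Movement Regret Bound.** *Under Assumption 1, run LaMBO with $\beta_t=\Theta(\sqrt{\gamma_{t-1}+\ln T})$ as in (3), uniform partitions, and*
$$
r_m=\frac{D_m}{L}T^{-1/3}\log T,\qquad
\eta=\Theta\Big(T^{-2/3}\sum_{m<N}D_m\log\frac{LT^{1/3}}{D_m\log T}\Big).
$$
*Let $d_1,\dots,d_{N-2}$ be any depths independent of $T$, and choose $d_{N-1}$ so that $2^H=\Theta(T^{1/3}/\log|\mathcal K|)$. Then, as $T\to\infty$,*
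$$
\mathbb E[R^+]=O\big((1+\kappa\lambda C)\,D\,T^{2/3}\log T+\kappa\,\gamma_T\sqrt T\big). \tag{4}
$$
*In particular, since $\kappa$ and $\lambda C>0$ are constants,*
$$
\mathbb E[R^+]=O\Big(\lambda\sum_{j=1}^{N-1}c_j\sum_{m=1}^{N-1}D_m\,T^{2/3}(\log T)^2+\gamma_T\sqrt T\Big). \tag{5}
$$

**Remark 2.** Bound (5) is Theorem 1 of [LMD]. Their depth recipe is a special case of ours: it computes $d_1,\dots,d_{N-2}$ from $\lambda$ and the costs alone, and sets $H=\log_2(T^{1/3}/\log|\mathcal K|)$ up to rounding. The constant in (5) depends on these fixed depths only through $\kappa$, as (4) shows. We have $\kappa=1$ for two modules, and for any $N$ if $d_1=\dots=d_{N-2}=0$.

## 5 Discussion

The recursion in (1) was designed to preserve the total weight of subtrees exactly. Our proof never uses that property, and it applies unchanged to the plain update $\tilde\ell_t=\ell_t$. LaMBO's guarantee thus rests on three simple features: the weights move slowly, the arm is occasionally redrawn, and a query raises the score of its own arm only slightly.

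# Supplementary Materials

## A Technical Preliminaries and Proofs

### A.1 Preliminaries

**The posterior.** Put $s_t=\sigma_{t-1}(x^t)\le1$ and $w_t=s_t^2/(\rho+s_t^2)$. Taking Schur complements gives $\det(I+\mathbf K_t/\rho)=\prod_{a\le t}(1+s_a^2/\rho)$. Also $w_t\le\ln(1+s_t^2/\rho)$ and $s_t^2\le(1+\rho)w_t$. With Cauchy–Schwarz, these yield
$$
\sum_tw_t\le2\gamma_T,\qquad
\sum_t2\beta_ts_t\le W:=2\beta_T\sqrt{2(1+\rho)T\gamma_T}. \tag{6}
$$

We quote the standard confidence bound [Durand et al., 2018, Theorem 2.1]. For a continuous kernel on a compact set, adaptively chosen queries and conditionally $\sigma$-sub-Gaussian noise, with probability at least $1-1/T$,
$$
|f(x)-\mu_t(x)|\le\sigma_t(x)\Big(\|f\|_{\mathcal H_{k_0}}+\frac{\sigma}{\sqrt\rho}\sqrt{2\ln T+\textstyle\sum_{a\le t}\ln(1+s_a^2/\rho)}\Big)
$$
for all $x$ and all $t\ge0$. Call this event $\mathcal E$. On $\mathcal E$, condition (3) gives
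$$
f-2\beta_t\sigma_{t-1}\le\alpha_t\le f\qquad\text{for all }t. \tag{7}
$$

**The estimator.** Let $\mathbb E_t$ denote expectation given the history up to and including $y_t$, before the signs of round $t$ are drawn. This history determines $i_t$, $p_t$, $\ell_t$ and also $\ell_{t+1}$. Write $\pi_k=\Pr(h_t=k)$. Then $\pi_k\le2^{-k}$ and $\pi_H=1/B$, so $\mathbb E\,2^{h_t}\le H+1$ and $\mathbb E\,4^{h_t}\le2B$. We claim that
$$
\mathbb E_t\tilde\ell_t=\ell_t,\qquad|\tilde\ell_t|\le2^{h_t}. \tag{8}
$$
The first claim holds because $\bar\ell_{t,h}$ does not involve $\xi_{t,h}$. For the second, $\bar\ell_{t,h}$ lies between the minimum and maximum of $(1+\xi_{t,h-1})\bar\ell_{t,h-1}$. It therefore takes values in $[0,2^h]$ and vanishes for $h>h_t$. Hence $-2^{h_t}\le\tilde\ell_t\le1+\sum_{h<h_t}2^h=2^{h_t}$.

**The one-step inequality.** If $v:\mathcal K\to[0,1]$ is determined by the history up to $y_t$, then for every level $h$,
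$$
\Big|\,\mathbb E_t\big[(P_{t+1,h}v)(i_{t+1})\big]-\sum_{k=0}^H\pi_k\,(P_{t,h\vee k}v)(i_t)\Big|\le\delta. \tag{9}
$$
To see this, fix the signs and put $z=2\eta\,2^{h_t}$. Averaging $(P_{t+1,h}v)(i_{t+1})$ over the draw of $i_{t+1}$ gives $(P_{t+1,h\vee h_t}v)(i_t)$. By (8), conditional probabilities under $p_t$ and $p_{t+1}$ are each at least $e^{-z}\ge1-z$ times the other. Replacing $p_{t+1}$ by $p_t$ therefore changes this value by at most $z$. Now average over the signs and use $\mathbb Ez\le\delta$.

### A.2 Proofs of Theoretical Results

**Proof of Lemma 1.** Hoeffding's lemma states that $\ln\mathbb Ee^{X}\le\mathbb EX+M^2/2$ when $|X|\le M$. Apply it to $-\eta\tilde\ell_t$ under $p_t$ to get
$$
\ln\frac{p_{t+1}(i)}{p_t(i)}=-\eta\tilde\ell_t(i)-\ln\big(p_t\cdot e^{-\eta\tilde\ell_t}\big)
\ge\eta\big(p_t\cdot\tilde\ell_t-\tilde\ell_t(i)\big)-\tfrac12\eta^24^{h_t}.
$$
The left sides sum to at most $\ln|\mathcal K|$. Take expectations, using (8) and $\mathbb E4^{h_t}\le2B$, and divide by $\eta$. ∎

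**Proof of Lemma 2.** Let $S_h=\mathbb E\sum_t(P_{t,h}g)(i_t)$ and $S=\max_hS_h$. Sum (9) with $v=g$ over $t<T$, and bound the first round by $1$. For every $h$ this gives
$$
S_h\le1+\delta T+\sum_k\pi_kS_{h\vee k}\le1+\delta T+\Big(1-\frac1B\Big)S+\frac1BS_H.
$$
Taking the maximum over $h$ and rearranging yields $S_0\le S\le S_H+B(1+\delta T)$, which is the claim. ∎

**Proof of Lemma 3.** At the point just queried, the posterior update is scalar:
$$
\mu_t(x^t)=(1-w_t)\mu_{t-1}(x^t)+w_ty_t,\qquad
\sigma_t(x^t)=\sqrt{1-w_t}\,s_t\ge(1-w_t)s_t.
$$
Since $\beta_{t+1}\ge\beta_t$, it follows that
$$
\alpha_{t+1}(x^t)\le(1-w_t)\alpha_t(x^t)+w_ty_t\le\alpha_t(x^t)_++w_t|y_t|.
$$
The point $x^t$ belongs to $U_{t+1}(i_t)$. Truncating therefore gives $\ell_{t+1}(i_t)\le\ell_t(i_t)+w_t|y_t|$, and so
$$
u_{t+1}(i_t)\ge u_t(i_t)-w_t|y_t|. \tag{10}
$$

Apply (9) to $v=u_{t+1}\ge0$ with $h=0$, keeping only the terms $k<d_{N-1}$ and $k=H$. By (2),
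$$
\mathbb E_t\,u_{t+1}(i_{t+1})\ge\Big(1-\frac\kappa B\Big)u_{t+1}(i_t)+\frac1B\,p_t\cdot u_{t+1}-\delta.
$$
With $h=H$, inequality (9) gives $p_t\cdot u_{t+1}\ge\mathbb E_t[p_{t+1}\cdot u_{t+1}]-\delta$. Substitute this and (10), take expectations, and write $a_t=\mathbb E\,u_t(i_t)\in[0,1]$. Rearranging,
$$
\mathbb E[p_{t+1}\cdot u_{t+1}]\le\kappa a_t+B(a_{t+1}-a_t)+B\big(2\delta+\mathbb E[w_t|y_t|]\big).
$$
Sum over $t<T$. The middle term telescopes to at most $B$, and the omitted first round contributes at most $1\le B$. Finally, $w_t$ is fixed before the noise is drawn, and $|y_t|$ has conditional mean at most $1+\sigma$. By (6), $\sum_t\mathbb E[w_t|y_t|]\le2(1+\sigma)\gamma_T$, which completes the proof. ∎

**Proof of Lemma 4.** We always have $\Gamma^t\le C$. If $i_t=i_{t-1}$, only the last module moves and $\Gamma^t=0$. By (2), $\Pr(i_t\ne i_{t-1})\le\kappa/B$ for $t\ge2$. ∎

**Proof of Theorem 1.** Choose an arm $i^*$ with $g(i^*)=f^*$, and put $\Delta=L\sum_{m<N}r_m$. Any point of $\mathcal X(i)$ can be moved into $U_t(i)$ by changing its frozen blocks within their cells, which changes $f$ by at most $\Delta$. On $\mathcal E$, (7) and $0\le f\le1$ thus give
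$$
\ell_t(i)\le g(i)+\Delta\ \text{ for all }i,\qquad
g(i_t)\le f(x^t)\le\ell_t(i_t)+2\beta_ts_t.
$$
Off $\mathcal E$, which has probability at most $1/T$, each summand in the next display is at most $1$. Hence, by (6),
$$
\begin{aligned}
\mathbb E\sum_t\big(f(x^t)-g(i_t)\big)&\le\Delta T+W+1,\\
\mathbb E\sum_tu_t(i_t)&\le W+1,\\
\mathbb E\sum_t\big(\ell_t(i^*)-f^*\big)&\le\Delta T+1.
\end{aligned} \tag{11}
$$

Since $g\le\ell_t+u_t$, the regret of one round satisfies
$$
f(x^t)-f^*\le\big[f(x^t)-g(i_t)\big]+\big[g(i_t)-p_t\cdot g\big]+p_t\cdot u_t+\big[p_t\cdot\ell_t-\ell_t(i^*)\big]+\big[\ell_t(i^*)-f^*\big].
$$
Sum over $t$ and take expectations. Apply Lemmas 2, 3 and 1 to the three middle terms, use (11), and add the cost from Lemma 4. For any step size, partitions and depths,
$$
\begin{aligned}
\mathbb E[R^+]\le{}&\frac{\ln|\mathcal K|}{\eta}+(6H+7)\eta BT+2\Delta T+\lambda C\Big(1+\frac{\kappa T}{B}\Big)\\
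&+(\kappa+1)(W+2)+B\big(3+2(1+\sigma)\gamma_T\big).
\end{aligned} \tag{12}
$$

It remains to insert the parameters. Uniform partitions have
$$
\ln|\mathcal K|=\Theta\Big(\sum_{m<N}D_m\log(1/r_m)\Big)=\Theta(D\log T).
$$
So $\eta=\Theta(T^{-2/3}\ln|\mathcal K|)$, $\eta B=\Theta(T^{-1/3})$ and $H=O(\log T)$. The four terms in the first line of (12) are then, in order,
$$
O(T^{2/3}),\qquad O(T^{2/3}\log T),\qquad O(DT^{2/3}\log T),\qquad O(\kappa\lambda CD\,T^{2/3}\log T).
$$
Since $W=O((\gamma_T+\log T)\sqrt T)$ and $B=O(T^{1/3})$, the second line is $O(\kappa\gamma_T\sqrt T)+o(T^{2/3})$. This proves (4), and with it (5). ∎
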